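# Ergodic Local Moves for Shapes on the Unbounded Three-Dimensional Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler that preserves the topology of a lattice shape is ergodic only if its moves connect all shapes of that topology. We give a finite list of local moves with this property on Z³. Any two unions of voxels homeomorphic to a ball are connected, through balls, by moves that each change at most four voxels. Thus Pach's animal problem has an affirmative answer when four nearby cubes may change at once. With at most eight voxels per move, two finite well-composed images are connected exactly when they are ambient isotopic. Single-voxel moves suffice if both images are first doubled along two axes. The associated jump processes converge to any strictly positive target distribution on an isotopy class. Our paths may leave the bounding box, and we give no bound on their length.

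## 1. Introduction

Lanterman (2005) models clutter by *blobs*, which are simply connected sets of pixels. He samples them with a jump process that adds or deletes one boundary pixel at a time, using a local test to preserve the topology. His convergence argument requires that every blob be reachable from every other.

In the plane this requirement is met. Rosenfeld, Kong and Nakamura (1998) showed that topologically equivalent binary images can be deformed into one another pixel by pixel. Baryshnikov and Onaran (2024) prove irreducibility for planar blobs.

Volumetric shapes are much less cooperative. In 1988 Pach asked whether every union of voxels homeomorphic to a ball can be reduced to one voxel by single additions and deletions, remaining a ball throughout. Examples of Furch, Bing and Shermer show that deletions alone fail. Tancer (2024), who recounts this history, constructed a ball that admits no addition or deletion inside its bounding box. Nakamura (2010) claimed an affirmative answer, but Tancer considers the argument to have significant gaps. To our knowledge, no finite list of local moves has been shown to connect even the balls.

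This paper supplies such a list, both for balls and for every other topological type.

### 1.1. A Simple Example of a Stubborn Layer

The natural plan is to magnify the shape until it has room to move. This is Nakamura's strategy, and Tancer (2024, footnote 4) also sketches it. To duplicate a horizontal layer, one must turn three consecutive layers (A, B, B) into (A, A, B). Consider

```
      1 0 1 0 1 0          1 0 1 0 1 0
  A = 1 1 1 1 1 1      B = 0 0 0 0 0 0
      0 1 0 1 0 1          0 1 0 1 0 1
```

If we change some but not all of the middle row, we create a 2×2 checkerboard, and the boundary of the shape is no longer a surface. The row can be arbitrarily long, so no bounded number of simultaneous changes makes this plan work directly. Patterns that resist magnification already appear in Nakamura's report.

We show that, once small rectangles may be changed, every obstruction contains a comb of this kind. We then show that one tooth of a suitable comb can be moved out of the way.

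### 1.2. Two Kinds of Equivalence

Two shapes may be equivalent under continuous deformation, or under lattice moves. Our main theorem says that these notions agree. The terms are defined in Section 2.

**THEOREM 1.** *On the lattice Z³:*

*(a) Any two blobs are connected by slides and box moves of size at most 4.*

*(b) Two solids are connected by slides and box moves of size at most 8 if and only if they are isotopic.*

**THEOREM 2.** *Let X and X′ be solids, each thick along at least two coordinate axes. They are connected by flips if and only if they are isotopic. In particular, any blob whose layers have been doubled along two axes can be reduced to one voxel by flips.*

Theorem 1(b) is an analogue for surfaces of the theorem of Janse van Rensburg and Whittington (1991) that local moves connect lattice polygons of the same knot type.

Section 4 shows how to make a shape thick. Section 5 shows that a thick shape can follow any smooth isotopy. Section 6 returns to sampling.

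## 2. A Formal Definition of Solids and Moves

A *voxel* is a closed unit cube centered at a point of Z³. An *image* is a finite set X of voxels, called black; all other voxels are white. The *black region* |X| is the union of the black voxels, and the *white region* is the union of the white ones. East, north and up are the positive coordinate directions.

**DEFINITION 1.** A *checkerboard* is a 2×2 square of pixels or voxels with one black diagonal and one white diagonal. An image is a *solid*, or is *well-composed*, if it has no checkerboard and no 2×2×2 block in which one color occupies exactly two antipodal voxels.

**DEFINITION 2.** A *blob* is an image whose black region is homeomorphic to a closed ball. Two solids are *isotopic* if an ambient isotopy of R³ carries one black region onto the other.

**DEFINITION 3.** Let Q be a rectangular box of s voxels, none of them in X. Suppose that X and X ∪ Q are solids and that |Q| ∩ |X| is a disc. Passing between X and X ∪ Q, in either direction, is a *box move of size s*. A box move of size one is a *flip*.

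**DEFINITION 4.** Suppose a solid contains the following pattern.

- At height 0, the pixels (0,0), (2,0), (0,1), (1,1), (2,1) are black and (1,0) is white.
- At each of the heights 1, 2, 3, the pixels (0,0) and (2,0) are black, while (2,1) and the eight pixels surrounding (0,0) are white.

A *slide* makes (0,0,1) white and (1,0,2) black. Inverses of this move, and its images under lattice symmetries and exchange of colors, are also slides.

Whether a move applies to a solid can be decided in a bounded window.

**DEFINITION 5.** An image is *thick* along an axis if every layer perpendicular to that axis equals one of its two neighbors. A *stretching* replaces each layer by one or more consecutive copies, along one or several axes. A *thick stretching* uses at least two copies of every layer along all three axes.

A stretching of X is a solid exactly when X is, and the two are then isotopic.

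## 3. Background on Three-Dimensional Topology

We use four standard facts.

**(T1)** An image is well-composed exactly when its boundary is a surface (Latecki, 1997). Equivalently, its black region, or its white region, is a 3-manifold with boundary.

**(T2)** Let N be a polyhedral 3-manifold that is a closed subset of R³. If a box Q meets N exactly in a disc lying in both boundaries, then N ∪ Q is a manifold. It is obtained from N by an ambient isotopy supported near Q (Rourke and Sanderson, 1972, Chapters 3 and 4).

**(T3)** A polyhedral 2-sphere in R³ bounds a ball that is ambient isotopic to a cube (Alexander, 1924; Moise, 1977). Hence the blobs form one isotopy class of solids, and both regions of a blob are simply connected.

**(T4)** If two compact smooth 3-dimensional submanifolds of R³ are topologically ambient isotopic, then they are related by a compactly supported smooth ambient isotopy. This combines smoothing in dimensions two and three (Munkres, 1960) with the disc theorem (Hirsch, 1976, Chapter 8).

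**LEMMA 1.** *Box moves and slides take solids to isotopic solids.*

*Proof.* For box moves this is (T2). For a slide, put W = [1/2, 3/2] × [0, 1/2] × [0, 5/2] and recolor four boxes in turn.

1. Blacken W. It meets the black region in its west and east faces and the part z ≤ 1/2 of its north face.
2. Whiten the voxel (0,0,1). It meets the white region in its north, west and south faces and the southern half of its east face.
3. Whiten W ∩ {z ≤ 3/2}. It meets the white region in its bottom and south faces and the parts z ≥ 1/2 of its west and north faces.
4. Blacken the southern half of the voxel (1,0,2). It meets the black region in its west, north and east faces.

Each contact is a disc, so (T2) applies four times. The net effect is the slide, and the result is a solid by (T1). For the inverse slide, reverse the steps; the contacts are the complementary discs. ∎

In any 2×2 square or 2×2×2 block of a solid, the voxels of either color are connected through faces. So if X and X ∪ Q are solids, |Q| ∩ |X| is a union of unit squares of the boundary of Q. The white region of X ∪ Q meets Q in the remaining squares. It follows that Definition 3 is symmetric in the colors. We also get a convenient test.

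**LEMMA 2.** *Let Q be a box of height one, none of whose voxels is in X, and suppose X and X ∪ Q are solids. If the voxels directly below Q are black and those directly above are white, then adding Q is a box move.*

*Proof.* The contact consists of the bottom of Q and some unit squares of its sides. Each of these squares shares an edge with the bottom, so the contact is a disc. ∎

## 4. Making Room

Throughout this section, k = 4 if the solid is a blob, and k = 8 otherwise.

### 4.1. Floors, Ceilings and Corners

Let A and B be consecutive horizontal layers, with A below B. A pixel is a *floor* if it is black in A and white in B, a *ceiling* if it is white in A and black in B, and *fixed* otherwise. Let D be the set of floors and ceilings; these are the two *kinds* of pixel in D. Exchanging colors exchanges the kinds, so we usually argue only for floors.

The two layers contain no forbidden configuration exactly when both are free of checkerboards and:

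**(C1)** No floor shares a side with a ceiling.

**(C2)** If a floor and a ceiling are diagonal in a 2×2 square, the other two pixels, which are fixed by (C1), have different colors.

Suppose A ∩ B ⊂ M ⊂ A ∪ B and M has no checkerboard. The pairs (A, M) and (M, B) inherit (C1) and (C2), since their floors and ceilings are among those of (A, B). Lemma 2 therefore gives the following.

**LEMMA 3.** *Suppose A and B are checkerboard-free and satisfy (C1) and (C2). Let a solid have consecutive layers (A, M, B), with A ∩ B ⊂ M ⊂ A ∪ B. Recoloring in M a monochromatic rectangle of pixels of one kind is a box move, provided M remains checkerboard-free.*

When M = B, we call this *raising* the rectangle.

A pixel u ∈ D has a *northeast corner* if, in B, its north and east neighbors have the color of u and its northeast neighbor has the opposite color. The north and east neighbors are the *sides* of the corner. The other three corners are defined likewise. An *east corner* is a northeast or southeast corner, and similarly for the other directions.

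**(R1)** *A rectangle of one kind can be raised unless one of its pixels has a corner whose 2×2 square contains no other pixel of the rectangle.*

Indeed, a square containing two adjacent pixels of the rectangle cannot become a checkerboard. For example, a segment of a row can be raised if its west end has no west corner and its east end has no east corner.

**(R2)** *At least one side of any corner of u is of the same kind as u.*

To see this, let u be a floor and suppose both sides are fixed white. The diagonal pixel is black in B. If it is fixed, A has a checkerboard. If it is a ceiling, (C2) fails.

### 4.2. The Anatomy of a Stuck Pair

Call (A, B) *stuck* if D is nonempty and no rectangle of at most k pixels can be raised. In Sections 4.2 and 4.3, the color of a pixel means its color in B.

In a stuck pair every pixel of D has a corner. Consequently:

**(R3)** *No pixel of D lies between two pixels of the opposite color, in either its row or its column.*

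Let d be a compass direction. A *good pair* u, u+d, or a *good triple* u, u+d, u+2d, consists of pixels of one kind such that u has no corner on the side −d.

**LEMMA 4.** *Suppose (A, B) is stuck.*

*(a) If three consecutive pixels of one kind in a row all have east corners, the next pixel to the east is of the same kind.*

*(b) A row containing five consecutive pixels of one kind contains a good triple.*

*(c) There is a good triple.*

*Proof.* (a) Let the pixels be the floors (0,0), (1,0), (2,0). By reflection, assume (0,0) has a northeast corner, so (1,1) is black. Then the east corner of (1,0) must be southeast, so (2,−1) is black. The east corner of (2,0) must then be northeast, so (2,1) is white and (3,1) is black. By (R3), (2,1) is fixed. By (R2), (3,0) is a floor.

(b) Extend the five pixels to a maximal run of that kind. By (a), one of its three easternmost pixels has no east corner. That pixel starts a good triple heading west.

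(c) We first find a good pair. Choose u ∈ D with the least coordinate sum, and assume it is a floor. By (R2) it has no southwest corner. There are four cases.

- If its only corner is northeast, (R2) gives a good pair heading north or east.
- If it has a southeast corner but no northwest corner, (R2) gives a good pair heading east.
- If it has a northwest corner but no southeast corner, (R2) gives a good pair heading north.
- If it has both, its north and east neighbors are floors. The east neighbor has a black pixel to its south and a white pixel to its northwest. Its only corner is therefore northeast, and it starts a good pair as in the first case.

By symmetry, take the good pair to be the floors (0,0), (1,0), where (0,0) has a northeast corner. Thus (1,1) is black. This domino cannot be raised, so (1,0) has a southeast corner and (2,−1) is black. If (2,0) is a floor, we have a good triple.

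Otherwise (1,−1) is a floor by (R2). Since (1,1) is black, the pixels (1,0), (1,−1) form a good pair heading south. This domino cannot be raised either, so (1,−1) has a south corner. The corner is southwest because (2,−1) is black. Hence (0,−2) is black. If (1,−2) is a floor, we have a good triple.

Otherwise (0,−1) is a floor, and {0,1} × {−1,0} is a square of floors. Its outward northwest corner is absent because the first pair is good. The other three outward corners are excluded by the black pixels (1,1), (2,−1) and (0,−2). The square can be raised, a contradiction. ∎

Now take a good triple of floors heading east from (0,0), and write u_i = (i,0). If i < k and u_0, …, u_i are floors, then u_i has an east corner by (R1). Induction with Lemma 4(a) shows that u_0, …, u_k are all floors.

For 1 ≤ j ≤ k, the east corner of u_{j−1} supplies a black pixel t_j = (j, ±1). It is fixed by (C1), and the pixel across u_j from it is white by (R3). The sides of a floor's corner are white, so the t_j lie alternately north and south of the row.

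We call this arrangement a *comb*, and the t_j its *teeth*. The *base* of t_j is its neighbor on the side away from u_j.

### 4.3. Finding a Loose Tooth

**LEMMA 5.** *If (A, B) is stuck then, up to symmetry and exchange of colors, there is a comb with a tooth t_j, 2 ≤ j ≤ k−1, whose base is not a ceiling.*

*Proof for blobs (k = 4).* Take a comb with t_2 = (2,−1) and t_4 = (4,−1). We may assume that (0,−1) is black, and hence fixed. If it is white, then both (0,±1) are white and u_1 has no west corner. We then use the comb starting at u_1, reflected, in which the old t_1 occupies the required position.

Suppose the base (2,−2) of t_2 is a ceiling. By (R3), one of (1,−2) and (3,−2) is black. The two cases are mirror images, so assume it is (3,−2). Then (4,−2) is black, since B has no checkerboard. We obtain a closed path of black voxels:

(2,−1,0), (2,−1,1), (2,−2,1), (3,−2,1), (4,−2,1), (4,−1,1), (4,−1,0), (4,0,0), (3,0,0), (2,0,0).

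Let F be the face between the first two voxels. Its four edges lie on the white voxels (1,−1,1), (3,−1,1), (2,0,1) and (2,−2,0). Hence F is a properly embedded disc in the black region, and the path crosses it exactly once. This contradicts simple connectivity. By (T3), the argument also holds with colors exchanged.

*Proof for other solids (k = 8).* Rotate the plane so that some row contains a good triple. Among all good triples lying in rows, of either kind and either heading, choose a southernmost one. Normalize it as above. Its southern teeth include t_j, t_{j+2}, t_{j+4}, where j is 2 or 3. Suppose all three bases are ceilings.

By (R3), the middle base q has a black neighbor to its east or west. Any such neighbor, together with the fixed pixel t_{j+2}, forms the sides of a corner of q. By (R2) that neighbor is a ceiling.

If only one of the two neighbors is black, then q starts a good triple in row −2. If both are black, row −2 has five consecutive ceilings, and so contains a good triple by Lemma 4(b). Either conclusion contradicts our choice. ∎

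### 4.4. Pulling the Layers Apart

**PROPOSITION 1.** *Slides and box moves of size at most k transform any solid into one that is thick along the vertical axis.*

*Proof.* Call the transition between two consecutive layers *small* if its set D is empty or is a rectangle of at most k pixels of one kind. By Lemma 3, a small transition can be shifted upward by the move (A, B, B) → (A, A, B). If all transitions above some height are small, we can shift them as far up as we like, beginning with the highest.

Let (A, B), at heights 0 and 1, be the highest transition that is not small. We will decrease its number of floors and ceilings, leave the layers at heights ≤ 0 unchanged, and keep all higher transitions small.

Shift the higher transitions until the layers at heights 1, 2, 3 all equal B. If the pair is not stuck, raise a rectangle. This decreases |D| and creates one small transition above.

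If the pair is stuck, take the tooth t = t_j of Lemma 5. Its east and west neighbors are white in B, and it borders the floors u_{j−1}, u_j, u_{j+1}. There are two cases for its base q.

*Case 1: q is fixed black.* The voxels over t and q are black at heights 0, 1, 2. So the voxel (t,1) meets the white region in exactly three consecutive side faces. By (T1) and (T2), making it white is a flip.

*Case 2: q is white in B.* Since B has no checkerboard, all eight pixels around t are white in B. At least one of the teeth t_{j−2}, t_{j+2} exists. The pixel w between that tooth and t is fixed white by (R3). This is the pattern of Definition 4, so a slide makes (t,1) white and (w,2) black.

In both cases the layer at height 1 becomes B ∖ {t}. The transitions created above it are single pixels or the domino {t,w}, so they are small. Shift them upward.

Both pixels (j,±1) are now white at height 1, so u_{j−1} has no east corner. Also u_0 still has no west corner. Raise the segment u_0, …, u_{j−1}. We have created one floor and removed j ≥ 2 floors, so |D| has decreased.

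Repeating this makes the transition small. Working downward makes every transition small. Finally, shift the nontrivial transitions until they are at least two apart. ∎

## 5. Following a Smooth Isotopy

### 5.1. Stretching a Thick Solid

Given an image X with horizontal layers L_i, let X* be the image obtained by inserting L_i ∩ L_{i+1} between each consecutive pair.

**LEMMA 6.** *Let X be a solid.*

*(a) If X is thick along one horizontal axis, box moves of size at most 2 connect it to every vertical stretching of X.*

*(b) If X is thick along both horizontal axes, flips connect it to every vertical stretching of X or of X\*.*

*Proof.* Let A and B be consecutive layers. A checkerboard in A ∩ B would be a checkerboard in A or B, or would violate (C2). So A ∩ B has none. We will realize

(A, B, B) ↔ (A, A ∩ B, B) ↔ (A, A, B).  (1)

By Lemma 3, it suffices to grow U = A ∩ B into V, where V is A or B, without creating a checkerboard.

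(a) By thickness, we can partition the rows into strips of one or two rows so that the rows on the two sides of each strip boundary agree in U and agree in V. Process the strips from south to north. In a 2×2 square straddling a boundary, one row is in its initial or final state, and the other lies between those states. One row therefore contains the other, and the square is not a checkerboard.

Within a strip, complete one column at a time, adding at most two adjacent pixels. For two adjacent columns, at most one of the two orders creates a checkerboard. For if both did, the initial and final states of each column would be singletons, hence equal, and U would have a checkerboard. The constraints thus orient some edges of a path. They have no cycle, so an admissible order exists.

(b) Partition the columns in the same way, obtaining tiles of size at most 2×2. Process the tiles row by row from the southwest. Within a tile, add single pixels so that whenever exactly two are black they are adjacent. This is possible because neither U nor V has a checkerboard.

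Squares straddling one tile boundary are handled as in (a). In a square straddling two, all four pixels agree in U and agree in V. If they change, they do so in the order southwest, southeast, northwest, northeast, which creates no checkerboard.

Operation (1) shifts any transition across a repeated layer, in either direction. Since there are infinitely many empty layers above and below, such shifts connect all vertical stretchings. The first half of (1) inserts the intersection layers. The resulting solid is still thick horizontally, so its transitions can be shifted too. ∎

For a finite set K ⊂ Z³, define

T(K) = {u ∈ Z³ : every v ∈ Z³ with ‖2v − u‖_∞ ≤ 1 belongs to K}.

This is the familiar encoding of the cubical complex spanned by K with one voxel per cell; Tancer (2024) uses the same encoding. It is the result of inserting intersection layers along all three axes.

The set T(K) is *closed*, meaning that changing an odd coordinate of a member by ±1 gives another member. A closed image is monotone along each axis within every 2×2×2 block, so it is a solid. Likewise, a closed planar set has no checkerboard.

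Applying Lemma 6(b) one axis at a time gives:

**COROLLARY 1.** *A solid X that is thick along two axes is connected by flips to every thick stretching of X, of T(X), and of T(T(X)).*

### 5.2. Adding a Lattice Point

**LEMMA 7.** *Let K ⊂ Z³ be finite and p ∉ K. Suppose there is a signed coordinate vector e such that*

w + e ∈ K for all w ∈ K ∪ {p} with ‖w − p‖_∞ ≤ 1.  (2)

*Then T(K) and T(K ∪ {p}) are connected by flips.*

*Proof.* Take p = 0 and let e point down. The point −e is not in K, since otherwise (2) would put p in K. Thus no new voxel has height 1. By (2), the new voxels form a set E × {−1,0}, where E ⊂ {−1,0,1}².

Add E × {−1} and then E × {0}. Within each layer, order the pixels by their number of odd coordinates. Every horizontal layer remains a closed planar set, so it has no checkerboard.

Over the square [−2,2]², the layers at heights −2, −1, 0, 1 form a decreasing sequence of sets at every stage. The outer two inclusions follow from closedness, and the middle one from (2) and the order of additions. So (C1) and (C2) hold in every block containing a new voxel, and every stage is a solid.

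Each voxel, when added, has a black voxel below it and a white voxel above it. Lemma 2 applies. ∎

### 5.3. Proof of Theorem 2

Necessity is Lemma 1. For sufficiency, we replace each solid by a smooth domain and sample an isotopy of that domain on a fine grid.

*Step 1: a smooth model.* Put J = T(X). It is isotopic to X by Corollary 1. Fix a smooth function ψ that equals 0 on [0, 1/3], equals 1 on [2/3, 1], and has positive derivative in between. For v ∈ Z³, let F_v be the multilinear function on [0,1]³ whose value at a vertex ε is the indicator of v + ε ∈ J. Define

f(v + t) = F_v(ψ(t_1), ψ(t_2), ψ(t_3)),  t ∈ [0,1]³.

This function is smooth and compactly supported. Since J is closed, f does not decrease when a coordinate moves from an odd integer toward an adjacent even integer.

The function f has no critical point where 0 < f < 1. To check this, suppose v + t is critical, and let G be the face of [0,1]³ whose relative interior contains (ψ(t_i)). Each partial derivative of F_v along G vanishes at that point. It is multilinear and of one sign, so it vanishes on all of G. Thus F_v is constant on G, with value 0 or 1.

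Hence Ω = {f ≥ 1/2} is a compact smooth domain. Consider the flow of the vector field (sin πx_1, sin πx_2, sin πx_3), which pushes each noninteger coordinate from an even integer to an odd one. Every flow line runs from a lattice point to a lattice point. If it starts in J and ends outside J, it crosses each of ∂|J| and ∂Ω exactly once. Otherwise it meets neither. Moving along flow lines gives an ambient isotopy from |J| to Ω.

*Step 2: from X to a sample of Ω.* For an integer m ≥ 6, let

K_θ = {p ∈ Z³ : f(p/m) ≥ θ}.

We have f = 1 exactly when all lattice points with positive interpolation weight belong to J. Along each axis, the set of integers with positive weight runs through …, {i}, {i, i+1}, {i+1}, …. It follows that T(K_1) is a thick stretching of T(J). By Corollary 1, flips connect X to T(K_1).

Add the points of K_{1/2} ∖ K_1 in decreasing order of f(p/m). Break ties by increasing

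h(p) = Σ_i dist(p_i/m, 2Z).

When p is added, 0 < f(p/m) < 1, so some coordinate of p/m has fractional part in (1/3, 2/3). Let e point along that axis toward the nearest even integer. For ‖w − p‖_∞ ≤ 1, replacing w by w + e does not decrease f and strictly decreases h. So if w is present, or w = p, then w + e is already present. This is (2). By Lemma 7, flips connect T(K_1) to T(K_{1/2}).

*Step 3: sampling the isotopy.* Construct Ω′ from X′ in the same way. By (T4), there is a compactly supported smooth isotopy Φ_s, 0 ≤ s ≤ 1, carrying Ω to Ω′. Put

f_s = f ∘ Φ_s⁻¹,  K(s) = {p ∈ Z³ : f_s(p/m) ≥ 1/2}.

By compactness there is c > 0 with the following property. Whenever |f_s(x) − 1/2| ≤ c, some signed coordinate vector e satisfies ∂_e f_s ≥ c throughout the ℓ∞-ball of radius c about x.

Choose m ≥ max(6, 2/c) and put η = c/(3m). Divide [0,1] so finely that consecutive times s, s′ satisfy sup |f_s − f_{s′}| ≤ η. Pass from K(s) to K(s′) by changing the points of their symmetric difference one at a time.

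For such a point p we have |f_s(p/m) − 1/2| ≤ η. Choose e as above. If w ∈ K(s) ∪ K(s′) and ‖w − p‖_∞ ≤ 1, then

f_s((w+e)/m) ≥ 1/2 − η + c/m = 1/2 + 2η.

Thus w + e ∈ K(s) ∩ K(s′), and (2) holds for the current set with p removed. Lemma 7 connects T(K(s)) to T(K(s′)).

By Step 2, X is connected to T(K(0)) and X′ is connected to T(K(1)). This proves the equivalence. For the last assertion, take X′ to be a 2×2×1 plate, which three flips reduce to one voxel. ∎

### 5.4. Proof of Theorem 1

Moves preserve the isotopy class by Lemma 1. Conversely, take two isotopic solids. Proposition 1 makes each of them thick vertically. Lemma 6(a), with the axes permuted, makes each thick along a second axis as well. Theorem 2 then connects them.

All blobs are isotopic by (T3), and for blobs Proposition 1 uses k = 4. ∎

## 6. Sampling the Space of Blobs

Let 𝒞 be an isotopy class of solids, and let N(X) be the set of solids one move from X. We allow slides and box moves of size at most 4 for blobs, or at most 8 for other classes. For a target distribution π, Lanterman's conditional-Gibbs process has jump rates

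q(X,Y) = π(Y) 1{Y ∈ N(X)}.  (3)

**THEOREM 3.** *(a) For any strictly positive probability distribution π on 𝒞, the process (3) converges to π in total variation from every initial state.*

*(b) For every finite box P there is a finite box P′ ⊃ P with the following property. Let π be any strictly positive probability distribution on the members of 𝒞 inside P′. Run (3) on these members, starting inside P. Then for every function g on the members of 𝒞 inside P, almost surely as τ → ∞,*

[∫₀^τ g(X_s) 1{X_s ⊂ P} ds] / [∫₀^τ 1{X_s ⊂ P} ds] → E_π[g(X) | X ⊂ P].

*Proof.* The total jump rate is at most one, so there is no explosion. Moves are reversible, so π(X)q(X,Y) is symmetric and π is stationary. In (a), Theorem 1 gives irreducibility. The convergence theorem for countable chains then applies (Norris, 1997, Chapter 3).

For (b), join the finitely many members of 𝒞 inside P by paths from Theorem 1, and choose P′ to contain all these paths. Those members then lie in one communicating class. Apply the ergodic theorem on that class to the numerator and the denominator. ∎

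*Remark:* Part (b) gives consistent estimates under any strictly positive posterior on the blobs in P, such as a Poisson posterior with positive intensities and a positive prior. Extend the posterior by arbitrary positive weights to the blobs in P′, normalize, and average only over visits to P.

## 7. Conclusions

This paper makes two contributions.

1. It gives explicit local moves whose connected classes on Z³ are exactly the isotopy classes of well-composed images. They change at most four voxels for balls and at most eight in general. This supplies the connectedness that a three-dimensional blob sampler needs.
2. It shows that single-voxel moves connect isotopic solids that are thick along two axes.

We do not decide Pach's original one-cube question, and we do not claim that four and eight are optimal. We also have no useful bound on the margin P′, the number of moves, or the mixing time. In our construction, the first two depend on the smooth isotopy of Section 5.3.

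## References

Alexander, J. W. (1924). On the subdivision of 3-space by a polyhedron. *Proc. Nat. Acad. Sci. USA* 10, 6–8.

Baryshnikov, Y. and Onaran, E. (2024). Ising disks: topology preserving Glauber dynamics. arXiv:2410.22611.

Hirsch, M. W. (1976). *Differential Topology*. Springer.

Janse van Rensburg, E. J. and Whittington, S. G. (1991). The BFACF algorithm and knotted polygons. *J. Phys. A* 24, 5553–5567.

Lanterman, A. D. (2005). Inference via continuous-time jump processes, with application to shapes on the lattice. Manuscript.

Latecki, L. J. (1997). 3D well-composed pictures. *Graphical Models and Image Processing* 59, 164–172.

Moise, E. E. (1977). *Geometric Topology in Dimensions 2 and 3*. Springer.

Munkres, J. (1960). Obstructions to the smoothing of piecewise-differentiable homeomorphisms. *Ann. of Math.* 72, 521–554.

Nakamura, A. (2010). Technical report on the animal problem, as described in Tancer (2024).

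Norris, J. R. (1997). *Markov Chains*. Cambridge University Press.

Rosenfeld, A., Kong, T. Y. and Nakamura, A. (1998). Topology-preserving deformations of two-valued digital pictures. *Graphical Models and Image Processing* 60, 24–34.

Rourke, C. P. and Sanderson, B. J. (1972). *Introduction to Piecewise-Linear Topology*. Springer.

Tancer, M. (2024). Pach's animal problem within the bounding box. *Proc. SoCG 2024*, LIPIcs 293, article 78. arXiv:2402.18212.
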